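\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\V}{\mathcal V}
\newcommand{\K}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\elog}{\varepsilon_{\rm logit}}
\DeclareMathOperator{\sm}{softmax}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\KL}{KL}

\title{Short Proofs That Source Prediction Makes Tasks\\ Learnable from Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

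\begin{document}
\maketitle

\begin{abstract}
Yang and Li proved that two randomly initialized attention networks, trained by sampled Adam on prediction and then on rewards, solve tasks that rewards alone leave undetermined. We give short, self-contained proofs of both learning theorems. We keep their models and conclusions and supply new explicit hyperparameters. For sequential computation, one dual certificate shows that any readout passing the source stopping test executes unseen words. The reward stage is then a bandit with a single feature vector. This argument needs only entrywise kernel concentration, and it works from a constant horizon onward. For contextual memory, three Adam updates suffice: one aligns the head, one forms attention, and one learns the task rule. No continuous-time limit is needed, and all budgets are polynomial.
\end{abstract}

\section{Introduction}
Language models are commonly trained to predict first and to earn rewards afterwards. How much analysis does it take to follow one network through both stages? \citet{YL} study two tasks in which training rewards cannot determine held-out answers, while task-independent \emph{source records} contain what is missing. Their main results, Theorems 4.2 and 5.2 (stated in full as F.1 and G.1), show that Adam can use this information. In the first, a transformer learns to compose unknown operations, and two reward updates select a hidden initial operation. In the second, an attention layer learns to retrieve, and rewards teach a rule that depends on the retrieved value. The proofs occupy their Appendices E--G, and we know of no others.

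\paragraph{One certificate for the source stage.}
A ridge optimum is an average of features weighted by its own residuals. We take the residuals of an ideal kernel problem and attach them to the features of the actual network. The resulting readout is nearly stationary, so strong convexity places every other nearly stationary readout close to it. This one comparison covers finite width, soft attention, normalization, backbone motion and the train--test split.

\paragraph{Three updates for retrieval and its use.}
With a small offset, the first Adam update of a stage is almost a sign step. If that step is large, the new head is a product of three signs whose mean is easy to compute. The same computation starts both stages. Between them, attention needs only one derivative, taken at uniform attention.

\paragraph{What is kept.}
Each original theorem asserts that explicit, world-independent hyperparameters achieve a list of guarantees. We prove every guarantee for the same tasks, architectures, initial laws, objectives and optimizer. The numerical hyperparameters are ours. In the sequential case they allow the original horizons, logit tolerance, Adam offsets and reward steps.

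\medskip\noindent{\bf Contributions.}
\begin{itemize}
\item A short proof of the sequential theorem. It allows a horizon independent of the alphabet size and any division of the total reward step between the two updates (Section~\ref{sec:seq}).
\item A short proof of the contextual theorem, including the frozen-attention comparison and finite input precision, with three updates and polynomial budgets (Section~\ref{sec:ctx}).
\end{itemize}

\section{Related Work}
We group earlier work by what we take from it: the problem, the kernel tools, and the treatment of the optimizer.

\subsection{Prediction followed by rewards}
\paragraph{The original proofs.}
Several ingredients below are due to \citet{YL}: the limiting kernel, the invariance of a small space of logits, the signed contraction for the split, the comparator, the rotation invariance of the initial features, the use of a rank-one reward reference, and two elementary Adam inequalities. We prove each in the form we need and invoke none of their lemmas.

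\paragraph{Other analyses.}
\citet{Tsilivis} and \citet{MH} analyze reward training after next-token prediction in autoregressive linear models. \citet{RanMilo} study outcome rewards for a transformer on a chain task.

\subsection{Kernels and their stability}
Layerwise concentration of random features follows \citet{Daniely}, and a nearly fixed backbone is the lazy regime of \citet{Chizat}. Regularized kernel methods are known to be stable under changes of the data \citep{Bousquet}, and under joint changes of the law and the kernel \citep{Christmann}. Our certificate is an elementary instance of that principle.

\subsection{Small and large optimizer steps}
Adam is closely related to sign descent \citep{Balles}, and its memory becomes negligible when the step is small \citep{Ma}. \citet{YangLittwin} derive infinite-width limits for adaptive optimizers. Learning a representation in a few large gradient steps is an established technique, both for two-layer networks \citep{Ba} and for attention \citep{Oymak,Barnfield}. Our contextual schedule adapts it to Adam with all blocks updated together.

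\section{Framework and Preliminaries}
Notation is local to each of the two tasks. Unmarked norms are Euclidean or Frobenius, and logarithms are natural.

\paragraph{The optimizer.}
For the gradients $g_1,\dots,g_t$ of one coordinate in the current stage, bias-corrected Adam \citep{Adam} has direction
\[
 D_t(g)=\frac{\widehat m_t}{\sqrt{\widehat v_t}+\epsilon},\qquad
 \widehat m_t=\sum_{s\le t}a_sg_s,\qquad \widehat v_t=\sum_{s\le t}b_sg_s^2 .
\]
The weights $a_s\propto\beta_1^{t-s}$ and $b_s\propto\beta_2^{t-s}$ each sum to one. The source stage descends and the reward stage ascends. Parameters carry over between stages, and the history restarts.

\paragraph{Operations and words.}
Let $q=2^{2r+2}$ with $r\ge1$. States and controls are two copies of $\F_2\times\F_2^{2r+1}$. Together with PAD and EOS they are the four \emph{classes} of the vocabulary $\V$. A world consists of a binary table $\theta$ and a control $\eta$, the \emph{binding}. Controls act on states by
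\[
 \phi_{(b,u)}(s,z)=(s+b+\theta_{u,z},\,z+u).
\]
The first coordinate is \emph{private} and the second is \emph{public}. The map $(U,S)\mapsto\phi_U(S)$ is a bijection in each argument. A control with $u=(u',u'',t)\in\F_2^r\times\F_2^r\times\F_2$ has tag $\ell=t+u'\cdot u''$. A prompt is $X=(S_0,U_2,\dots,U_H)$. Training prompts are uniform subject to $\sum_{i\ge2}\ell(U_i)=0$, and all other prompts are held out.

\paragraph{Source data.}
Put $c=1/64$, $N=2H+2$ and $n=H+2$. A record is
\[
 S_0,U_2,\dots,U_H,U_1,S_1,\dots,S_H,\mathrm{EOS}.
\]
It begins with a training prompt and an independent uniform control $U_1$. Then $S_i=\phi_{U_i}(S_{i-1})$, except that each step independently resets to a uniform state with probability $c/H$. We write $\E_+$ for this law and $\E_0$ for the law without the tag condition.

\paragraph{Rewards and metrics.}
On a prompt, the policy samples $n$ unrestricted tokens $A,Y_1,\dots,Y_{H+1}$. The output is \emph{grammatical} if it consists of a control, $H$ states and EOS. The reward is one if the output is grammatical, its public coordinates follow $A,U_2,\dots,U_H$, and $Y_H=\phi_{U_H}\cdots\phi_{U_2}\phi_\eta(S_0)$. Otherwise it is zero. For parameters $w$ and a prompt $X$ we measure four probabilities:
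\begin{itemize}
\item $\mathsf E(w,X)$: the output is grammatical and has this endpoint;
\item $\mathsf S(w,X)$: the same event occurs and $A=\eta$;
\item $\mathsf M(w,X)$: $A$ is a control and $Y_1=\phi_\eta(S_0)$;
\item $\mathsf V(w,X)$: the grammar or the public-coordinate check fails.
\end{itemize}

\section{A stopping test that certifies execution}\label{sec:seq}
\subsection{The network and its training}
A context $x\in\V^N$ is left-padded and has token $x_l$ at lag $l$, with embedding $e_l=Ex_l\in\R^d$. With $R$ heads, put
\begin{align*}
 \alpha_j&=\sm_l\Big(b_j(l)/t_{\rm att}+\ip{Q_je_0}{K_je_l}/\sqrt{d/R}\Big),&
 v&=R^{-1/2}\Big(\sum_l\alpha_j(l)V_je_l\Big)_{j\le R},\\
 z&=e_0+Ov,&
 u&=z+U\big((Bz+b_B)\odot(Cz+b_C)\big)+b_{\rm out}.
\end{align*}
The logits are $f_w(x)=Wh_\psi(x)$, where the \emph{backbone} $\psi$ collects all parameters except $W$. The plain network has $h_\psi=u$. The normalized network has $h_\psi=g\odot\sqrt2u/\sqrt{1+\norm u^2/12}$, with a gain $g$ that starts at all ones. We take the feed-forward width equal to $d$. All other initial entries are independent centered Gaussians. Their variances are $1/d$ for $E,O,b_{\rm out},W$; $R/d$ for $Q_j,K_j,V_j$; $1/d^2$ for $U$; and one for $b_j,B,C,b_B,b_C$.

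Every parameter trains, with $(\beta_1,\beta_2)=(0.9,0.999)$. The source objective is the cross-entropy averaged over all $N$ positions, plus $\lambda\norm w^2/2$. Each of at most $T_s$ rounds draws $B_s$ fresh records. The stage stops if the batch gradient in $W$ has norm at most $\nu$. Otherwise it updates, unless the round is the last. Call the output $w_s$. The penalty is then dropped, and two REINFORCE updates give $w_f$. Each averages the reward times the score of all $n$ tokens over $B_R$ fresh rollouts, with baseline zero.

\subsection{The guarantee}
\begin{theorem}[Sequential learning; informal version of Theorem~\ref{thm:seq}]
There are explicit polynomial choices such that, for either network and each world, with probability at least $1-\delta$, the source test passes and the following holds on every held-out prompt. The metrics $\mathsf E,\mathsf M,\mathsf S$ are at most $1/q+2n\elog$ at $w_s$, where $\elog$ is a prescribed tolerance. At $w_f$ they are at least $7/8$, each has gained at least $3/4$, and $\mathsf V\le9c/8+1/128$.
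\end{theorem}

\paragraph{Where the source proof shortens.}
The original proof writes the features as a random operator applied to tensor features, and controls that operator by nets and truncation. The certificate needs only inner products of features. To reach the stopping test, the original uses a descent inequality over the whole trajectory, coordinate confinement and bounds on the rows of the operator. We take steps so short that every update lowers the objective.

\paragraph{Where the reward proof shortens.}
The original compares Adam's preconditioner with a Gaussian one, uniformly over all second-moment matrices. We instead run exact Adam on the realized mean prompt feature $\mu$. This reference depends on the initialization only through $\mu$. Given $\mu$, the remainder of each prompt feature points in a uniformly random direction, so a spherical cap bound transfers the reference to every prompt.

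\section{Retrieval and its use in three updates}\label{sec:ctx}
\subsection{The memory task}
There are $n\ge1$ contexts, and $p\ge17$ is odd. A world consists of signs $s\in\{\pm1\}^n$ and $\tau\in\{\pm1\}^{p-2}$, and a block-diagonal matrix $U$ whose $n$ blocks are $2\times2$ permutation matrices. The network has $d$ rows $\omega=(q,k,a,b,o)$, with $q,k\in\R^{2n}$, $a,b\in\R^{n+p}$ and $o\in\R$. All coordinates start as independent standard Gaussians. The \emph{core} $\Psi=(M,C)$ is the row average of $\varphi(\omega)=(qk^\top,o\,ab^\top)$. On a query $x$, keys $\kappa_1,\kappa_2$ and values $V_1,V_2$,
\[
 \pi=\sm_j(x^\top M\kappa_j),\qquad h=\pi_1V_1+\pi_2V_2,\qquad f=\psi(\norm h^2)\,h^\top Ch,
\]
with $f=0$ if $h=0$. Action $+1$ has probability $1/(1+e^{-f})$. The normalizer $\psi$ is any finite convex combination of functions $(u+\zeta)^{-\alpha}$ with $0\le\alpha\le1$ and $0\le\zeta\le Z_{\max}$.

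Every input has a uniform context $\ell$, a uniform slot $J\in\{1,2\}$, keys $\kappa_j=e_\ell\otimes Re_j$ and query $x=U\kappa_J$. Its \emph{matching} is $\pi_J$.
\begin{itemize}
\item In a source record, $R$ is Haar distributed on $O(2)$, and $V_j=(0,G_j)$ with independent $G_j\sim N(0,I_p)$. The label is $y=\sgn(G_{J,1}G_{J,2})$, and the loss is $\log(1+e^{-yf})$.
\item In a task input, $R=I$ and $V_j=(e_\ell,0,0,u_jz)$, with $z$ uniform in $\{\pm1\}^{p-2}$. The correct action is $y=s_\ell\sgn(u_J)\sgn(\tau\cdot z)$. Training uses $(u_1,u_2)=(1,-1)$ and the gradient $\one\{A=y\}\nabla\log\Pr(A)$ of a sampled action $A$. Testing uses $u_1=\pm1$ and $u_2=\pm\rho$, where $\rho=1-2^{-\lceil\log_2(2\sqrt{p-2})\rceil}\ge7/8$.
\end{itemize}
Given a batch gradient $g$ in the core, each row runs Adam on $D\varphi(\omega)^\top g$, with a common step $\eta_t$ and offset $\epsilon$. Equivalently, the physical rows $q/\sqrt d,k/\sqrt d$ use step $\eta_t/\sqrt d$ and offset $\epsilon/\sqrt d$, and the head uses step $\eta_t$ and offset $\epsilon/d$. The \emph{frozen run} differs only in keeping $q$ and $k$ at their initial values.

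\subsection{The guarantee}
\begin{theorem}[Contextual learning; informal version of Theorem~\ref{thm:ctx}]
With explicit polynomial width, batches and input precision, the following holds with probability at least $1-\delta$. Two source updates raise matching from at most $0.51$ to at least $0.9$, and source accuracy exceeds $0.9$. One reward update then gives success at least $19/20$ on every test input. The source checkpoint and the frozen run have success at most $1/2+1/64$.
\end{theorem}

\paragraph{Where the proof shortens.}
The original follows a mean-field flow. It needs a drift identity at every attention level, an invariant region during reward training, a Gronwall bound with exponential moments, and a coupling of sampled actions for rounded inputs. We differentiate the source loss only at uniform attention, where the scale of $h$ is stationary. Finite width, sampling and rounding then enter through three rounds of one Lipschitz estimate.

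\section{Discussion}
\paragraph{Scope.}
Our results concern the schedules in Appendices~\ref{app:seq} and~\ref{app:ctx}. They do not certify the remaining numerical choices of \citet{YL}, such as their small-step contextual schedule. We also leave aside their information theorems and their SGD variant. As in the original, the sequential backbone moves very little, and the budgets are far from practical. We chose exponents for ease of checking.

\section{Conclusion}
Both theorems follow from a few exact population computations and crude perturbation bounds. Symmetry and a certificate explain sequential execution. Two sign steps and one derivative explain retrieval and its use.

\clearpage
\appendix
\begin{center}\LARGE\bf Appendix\end{center}

\section{Shared elementary facts}
Appendices~\ref{app:seq} and~\ref{app:ctx} are independent of each other. Each begins with the complete statement that it proves.

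\begin{lemma}[Size and sensitivity of an Adam direction]\label{lem:adam}
Suppose that $(\beta_1,\beta_2)=(0.9,0.999)$, or that $\beta_1^2<\beta_2$ and $t\le2$. Then
\[
 |D_t(g)|\le10,\qquad |D_t(g)-D_t(g')|\le11\epsilon^{-1}\max_{s\le t}|g_s-g'_s|.
\]
\end{lemma}
\begin{proof}
Cauchy--Schwarz gives $\widehat m_t^2\le\widehat v_t\sum_sa_s^2/b_s$. In the first case $a_s/b_s\le(1-\beta_1)/(1-\beta_2)=100$, so the sum is at most $100$. In the second it equals $1$ or $(1+\beta_2)(1+\beta_1^2/\beta_2)/(1+\beta_1)^2\le4$. Both $\widehat m_t$ and $\sqrt{\widehat v_t}$ are $1$-Lipschitz in the maximum norm of the history. Subtracting the two fractions gives the second bound.
\end{proof}

Besides the inequalities of Markov, Chebyshev, Chernoff and Pinsker, we use four standard facts.
\begin{itemize}
\item[(F1)] Softmax is $1$-Lipschitz from $\ell_2$ to $\ell_2$ and $2$-Lipschitz from $\ell_\infty$ to $\ell_1$.
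\item[(F2)] Multiplying two probability vectors by the same factors in $[e^{-L},e^L]$ and renormalizing increases their $\ell_1$ distance by a factor of at most $2e^{2L}$.
\item[(F3)] A polynomial of degree at most four in independent Gaussians is more than $et^2$ standard deviations from its mean with probability at most $e^{-t}$, for $t\ge2$. This is Markov's inequality applied to the hypercontractive bound $\norm Z_{L^t}\le(t-1)^2\norm Z_{L^2}$ \citep[Chapter 5]{Janson}.
\item[(F4)] A coordinate of a uniform unit vector in $\R^k$ exceeds $t$ in magnitude with probability at most $2e^{-kt^2/2}$ \citep[Lemma 2.2]{Ball}.
\end{itemize}

\section{Sequential execution and two reward updates}\label{app:seq}
\subsection{Complete statement}
Take any reward steps $\gamma_1,\gamma_2>0$, horizon $H$ and tolerance $\elog$ with
\begin{equation}\label{eq:range}
 \Gamma:=\gamma_1+\gamma_2\ge10\log q,\qquad H\ge10^4\,\Gamma/\log q,\qquad 2^{-H/3}\le\elog\le1.
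\end{equation}
For $\delta\in(0,1)$, set in this order
\begin{gather*}
 P=qH,\qquad \zeta=P^{-10},\qquad \tau=e^{-80\Gamma}\zeta,\qquad \lambda=\tau^3,\qquad \nu=\lambda^3\elog,\\
 R=\lceil8N\log(4/\delta)\rceil,\quad d=R\lceil(\nu\delta)^{-4}\rceil,\quad t_{\rm att}=d^{-10},\quad T_s=d^{10},\quad B_s=d^{20},\quad B_R=d.
\end{gather*}
The Adam settings are as follows.
\begin{center}
\begin{tabular}{llll}\toprule
Stage & Offset & Main step & Step for all other parameters\\\midrule
Source & $1/\sqrt d$ & $d^{-6}$ for $W$ & $d^{-50}$\\
Reward & $1/(64q\sqrt d)$ & $\gamma_t/\sqrt d$ for the control rows of $W$ & $d^{-50}$\\\bottomrule
\end{tabular}
\end{center}

\begin{theorem}[Sequential learning]\label{thm:seq}
For either network and each world, with probability at least $1-\delta$, the source test passes and, for all held-out prompts $X$ and all $\mathsf J\in\{\mathsf E,\mathsf M,\mathsf S\}$,
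\begin{gather*}
 \mathsf J(w_f,X)\ge7/8,\qquad \mathsf J(w_s,X)\le1/q+2n\elog,\\
 \mathsf J(w_f,X)-\mathsf J(w_s,X)\ge3/4,\qquad \mathsf V(w_f,X)\le9c/8+1/128.
\end{gather*}
The source stage uses at most $NB_sT_s$ tokens and $T_s-1$ updates. The reward stage uses $2B_R$ queries, $2nB_R$ generated tokens and two updates. All sizes, the inverse temperature, and the inverse source and backbone steps are polynomial in $e^\Gamma,H,1/\delta,1/\elog$.
\end{theorem}

Taking $\gamma_1=\gamma_2=5\log q$ allows every $H\ge10^5$, whatever $q$ is. The range \eqref{eq:range} also contains that of \citet[Appendix F.5]{YL}. There $4000\log q\le\Gamma\le9000\log q$, $\elog=h_0/n^2$ and $H\ge4\log_2(1/h_0)$, where $1/h_0\ge e^{1200\Gamma}$ is polynomial in $q$. Hence $H\ge6900\Gamma$ and $\elog\ge2^{-H/4}/n^2$. On that range our budgets are polynomial in $q,H,1/\delta$.

We use freely that $P\ge10^6$, that $\Gamma\le P$, and that $P^{90}$, $R$ and $1/\nu$ are at most $d^{1/4}$. An event is \emph{rare} if its probability is at most $d^{-1/4}\le\nu\delta$. We discard at most ten rare events.

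\subsection{The features}
Let $h^\circ(x)$ be the initial value of $u$ when each head attends only to the lag with its largest bias. Let $\omega_l$ be the fraction of heads that select lag $l$. Define
\[
 k(x,x')=\one\{x_0=x'_0\}+\sum_l\omega_l\one\{x_l=x'_l\},\qquad
 \K=k^2+3k+2=\sum_{|I|\le2}\kappa_I\one\{x_I=x'_I\},
\]
where $I$ ranges over sets of lags. The weights $\kappa_I$ are nonnegative and sum to $12$.

\begin{lemma}[Entrywise kernel approximation]\label{lem:feat}
Outside an event of probability $\delta/2$ and four rare events, the following holds. We have $\kappa_I\ge1/N$ for $I=\emptyset,\{0\},\{H\},\{2H\},\{0,H\}$. The initial readout has squared norm at most $\sqrt d$. For all $x,x'\in\V^N$ and every backbone $\psi$ visited in either stage,
\[
 |\ip{h^\circ(x)}{h^\circ(x')}-\K(x,x')|\le\frac\nu{100},\qquad
 \norm{h_\psi(x)-h_{\psi_0}(x)}\le d^{-8},\qquad
 \norm{h_\psi(x)-h^\circ(x)}\le\frac\nu{10}.
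\]
In particular, all these features have norm at most $3.5$, and $|\ip{h_\psi(x)}{h_\psi(x')}-\K(x,x')|\le\nu$.
\end{lemma}
\begin{proof}
By Chernoff's bound, $\omega_H,\omega_{2H}\ge1/(2N)$ except with probability $2e^{-R/(8N)}\le\delta/2$. This gives the bounds on $\kappa_I$. Markov's inequality bounds the readout, whose mean squared norm is $|\V|$.

\emph{Kernel.} Fix the positional biases and reveal the other layers in order. Use hard attention, put $p=d^{-1/2}(Bz+b_B)\odot(Cz+b_C)$, and let primes refer to $x'$. Given the earlier layers, the inner products have these means:
\[
\begin{array}{c|c}
 \text{inner product}&\text{conditional mean}\\\hline
 \ip{e_l}{e'_l}&\one\{x_l=x'_l\}\\
 \ip v{v'}&\sum_l\omega_l\ip{e_l}{e'_l}\\
 \ip z{z'}&\ip{e_0}{e'_0}+\ip v{v'}\\
 \ip p{p'}&(\ip z{z'}+1)^2\\
 \ip u{u'}&\ip z{z'}+\ip p{p'}+1
\end{array}
\]
Composing the five lines gives $\K$. Each inner product has degree at most four in the newly revealed Gaussians. While earlier errors are below one, its conditional standard deviation is at most $50/\sqrt d$. Indeed, lines 1, 2 and 4 average $d$ independent terms of $L^2$ norm at most $48$. Lines 3 and 5 have the form $\ip{a+Gb}{a'+Gb'}$, where $G$ has $N(0,1/d)$ entries and the four vectors have squared norm at most $11$.

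Apply (F3) with $t=d^{1/16}$ to these at most $5|\V|^{2N}$ quantities. Outside a rare event, each is within $136d^{-3/8}$ of its conditional mean. The accumulated errors in the five lines are at most $1,2,4,29,34$ times this number. The last is below $\nu/100$.

\emph{Motion.} There are at most $9d^2$ parameters, each with initial second moment at most one. So $\norm{\psi_0}+1\le m:=d^2$ outside a rare event. On the unit ball about $\psi_0$, content scores are at most $m^4$ and $\norm z+1\le2m^3$. Along a unit direction, the scores, the weights $\alpha_j$ (in $\ell_1$) and $z$ change at rates at most $2m^5$, $4m^5$ and $5m^8$. The map $z\mapsto u$ is $5m^6$-Lipschitz there, and its own parameters contribute a rate of at most $13m^8$. The normalization is $\sqrt2$-Lipschitz and bounded by $5$, and the gains are at most $2$. Thus $\psi\mapsto h_\psi(x)$ is $d^{30}$-Lipschitz on the ball. By Lemma~\ref{lem:adam}, the backbone moves by at most $(T_s+2)\cdot30d\cdot d^{-50}\le d^{-38}$, whatever its gradients are. This proves the second inequality.

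\emph{Soft attention and normalization.} Except with probability $RN^2/d$, the biases within each head differ by at least $1/d$. The top score then leads by $d^9-2d^8\ge d$. So the initial $u$ is within $10m^9Ne^{-d}\le d^{-8}$ of $h^\circ$. If $\norm{h^\circ}^2=12+\varepsilon$, normalization multiplies $h^\circ$ by $(1+\varepsilon/24)^{-1/2}$, which moves it by at most $|\varepsilon|\le\nu/100$. This proves the third inequality.
\end{proof}

\subsection{The ideal ridge predictor}
A context is \emph{legal} if its classes are those of a proper prefix of a record. Its tokens may otherwise be arbitrary. Let $|x|\in\{0,\dots,2H+1\}$ be its unpadded length. If $|x|>H$, lags $0$ and $H$ hold one control $U$ and one state $S$, and we put $\sigma(x)=\phi_U(S)$. If $|x|\le H$, no token equals $\sigma(x)$.

Let $\pi^\circ(x)$ be the next-token law under $\E_0$. It is a uniform state at length $0$ and a uniform control at lengths $1,\dots,H$. It is $\sigma(x)$ with reset probability $c/H$ at lengths $H+1,\dots,2H$, and EOS at length $2H+1$. Expectations involving $(x,y)$ refer to the context and next token at a uniform position of a record.

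Call a function $f$ from legal contexts to $\R^\V$ \emph{symmetric} if $f_y(x)$ depends only on $|x|$, the class of $y$, and whether $y=\sigma(x)$. These functions form a linear space that contains $\pi^\circ$ and is closed under softmax.

\begin{lemma}[The kernel preserves symmetry]\label{lem:sym}
If $f$ is symmetric, so is $x'\mapsto\E_0[\K(x,x')f(x)]$.
\end{lemma}
\begin{proof}
Fix $|x|$. We claim that any two unpadded tokens of $x$ are independent and uniform in their classes. We also claim that, for $|x|>H$, the state $\sigma(x)$ is uniform given two tokens, unless they are those at lags $0$ and $H$.

Write $S_i=\phi_{U_i}(S_{i-1})+\xi_i$ with independent noise $\xi_i$, and condition on the noise. The states $S_0,\dots,S_H$ are then independent and uniform. Say that $S_i$ \emph{uses} the index $i$, and that $U_i$ uses $i-1$ and $i$. At length $H+i\le2H$, the variable $\sigma=S_i-\xi_i$ uses $i$. At length $2H+1$, the variable $\sigma=\phi_{U_1}(S_H)$ uses $0,1,H$. Each variable is a function of the states it uses, and is bijective in each of them. So a member of a family is uniform given the others whenever it uses an index that they do not.

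The tokens of $x$ and $\sigma$ have distinct index sets, which gives pairwise independence. A triple $(\sigma,T,T')$ is therefore independent unless each of its indices is used at least twice. Suppose this happens.
\begin{itemize}
\item At length $H+i\le2H$, let $j\ge i$ be the largest index used. Among the tokens of $x$, only $U_j$ can use it. So $j=i$ and, say, $T=U_i$. Then $T'$ is $S_{i-1}$ or $U_{i-1}$, and the latter leaves $i-2$ used once.
\item At length $2H+1$, the two tokens must cover $0,1,H$. So one is $U_1$ and the other is $S_H$ or $U_H$. The latter leaves $H-1$ used once.
\end{itemize}
In both cases $T,T'$ are at lags $0,H$, as claimed.

Now consider one term $\E_0[\one\{x_I=x'_I\}f_y(x)]$ at this length. The probability of a match depends on $x'$ only through $|x'|$. If $|x|\le H$ or $I\ne\{0,H\}$, the mean of $f_y(x)$ given a match depends only on the class of $y$. Otherwise a match forces $\sigma(x)=\sigma(x')$. Each term is therefore symmetric.
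\end{proof}

\begin{lemma}[Five tokens barely see the split]\label{lem:tag}
If $F$ depends on at most five tokens of a record and $\norm F\le1$, then $\norm{\E_+F-\E_0F}\le\nu$.
\end{lemma}
\begin{proof}
We have $\E_+F-\E_0F=\E_0[\chi F]$, where $\chi=\prod_{i\ge2}(-1)^{\ell(U_i)}$. For an event $\mathcal A$ that fixes five tokens, the Markov property gives
\[
 \E_0[\chi\one_{\mathcal A}]=q^{-1}\one^\top\Pi_0M_1\Pi_1\cdots M_H\Pi_H\one .
\]
Each $\Pi_i$ is a diagonal $0/1$ matrix. Each $M_i$ is an average of doubly stochastic matrices with coefficients in $\{0,\pm1\}$, so it has operator norm at most one.

At least $H-6$ suffix controls are not fixed by $\mathcal A$. Exactly one control maps $(s,z)$ to $(s',z')$, and tags are balanced. So the matrix for each free suffix control has entries $(1-c/H)q^{-1}(-1)^{\ell(z+z')}$. This is a convolution. The Fourier coefficients of $(-1)^{t+u'\cdot u''}$ have modulus $0$ or $2^{-r}$, so its norm is at most $2^{-r}\le q^{-1/4}$.

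Summing over at most $q^5$ events gives the bound $q^{-(H-26)/4}$. By \eqref{eq:range} we have $H\ge10^5$ and
\[
 \log_q(1/\nu)\le0.072H+90+33\log H+H/12\le(H-26)/4.\qedhere
\]
\end{proof}

\begin{lemma}[A symmetric ridge optimum]\label{lem:ridge}
There is a symmetric $f^*$ such that, with $\rho(x,y)=\one_y-\sm f^*(x)$, every legal $x'$ satisfies
\[
 \lambda f^*(x')=\E_0[\K(x,x')\rho(x,y)],\qquad \norm{\sm f^*(x')-\pi^\circ(x')}_1\le\tau/2 .
\]
Here $\one_y$ is the indicator vector of $y$.
\end{lemma}
\begin{proof}
Let $\Phi(x)$ have coordinates $\sqrt{\kappa_I}\,\one\{x_I=a\}$ for $a\in\V^I$, so that its kernel is $\K$. Minimize
\[
 \mathcal J(\Theta)=\E_0\KL\big(\pi^\circ(x)\,\|\,\sm\Theta\Phi(x)\big)+\lambda\norm\Theta^2/2
\]
over the subspace on which $\Theta\Phi$ is symmetric. Let $f^*=\Theta^*\Phi$ be the minimizer. The gradient $\lambda\Theta^*-\E_0[(\pi^\circ-\sm f^*)\Phi^\top]$ is orthogonal to this subspace, and by Lemma~\ref{lem:sym} it also lies in it. So it vanishes, which is the first claim.

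For a comparator, put $\alpha=\log(1+q(H/c-1))$, $L=\log(64P|\V|/\lambda)$ and $p_l=\one\{x_l=\mathrm{PAD}\}$. Give states, controls, EOS and PAD the respective logits
\[
 L(p_0-p_H+p_{2H})+\alpha\one\{y=\sigma(x)\},\qquad L(p_H-p_0),\qquad L(1-p_{2H}),\qquad 0 .
\]
The correct class receives the bonus $L$, and within it the law is exactly $\pi^\circ$. The divergence is thus at most $|\V|e^{\alpha-L}\le\lambda$. This comparator has at most $3q^2$ nonzero coefficients, each at most $L\sqrt N$ in magnitude. Hence $\mathcal J(\Theta^*)\le2\lambda q^2NL^2$.

By symmetry, the divergence of $f^*$ at a legal context depends only on its length. Each length has probability $1/N$, so the divergence is everywhere at most $2\lambda q^2N^2L^2$. Pinsker's inequality bounds the $\ell_1$ error by $2qNL\sqrt\lambda\le20P\tau^{3/2}\log(1/\tau)\le\tau/2$.
\end{proof}

\subsection{The source stage}
Let $F_\psi(W)$ be the population cross-entropy under $\E_+$, plus $\lambda\norm W^2/2$. For every visited $\psi$, it is $\lambda$-strongly convex and $17$-smooth.

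\begin{lemma}[The certificate]\label{lem:cert}
If $\psi$ is visited and $\norm{\nabla F_\psi(W)}\le2\nu$, then every legal $x$ satisfies
\[
 \norm{Wh_\psi(x)-f^*(x)}\le\tau\elog/4,\qquad \norm{\sm Wh_\psi(x)-\pi^\circ(x)}_1\le\tau .
\]
\end{lemma}
\begin{proof}
Write $h=h_\psi$ and define
\[
 W^\circ=\lambda^{-1}\E_+[\rho(x,y)h(x)^\top].
\]
Then $\lambda W^\circ h(x')=\E_+[\ip{h(x)}{h(x')}\rho(x,y)]$. Since $\norm\rho\le2$, replacing the inner product by $\K$ costs $2\nu$. At each position, a term of $\K\rho$ depends only on $x_I,x_0,x_H,y$. So replacing $\E_+$ by $\E_0$ costs $24\nu$, by Lemma~\ref{lem:tag}. Lemma~\ref{lem:ridge} now gives $\norm{W^\circ h-f^*}\le26\nu/\lambda$ on legal contexts. It follows that
\[
 \nabla F_\psi(W^\circ)=\E_+\big[(\sm W^\circ h-\sm f^*)h^\top\big]
\]
has norm at most $104\nu/\lambda$. Strong convexity yields $\norm{W-W^\circ}\le106\nu/\lambda^2$. Therefore $\norm{Wh-f^*}\le450\nu/\lambda^2\le\tau\elog/4$. The second claim follows from (F1) and Lemma~\ref{lem:ridge}.
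\end{proof}

\begin{lemma}[The test passes]\label{lem:stop}
Outside a rare event, the source test passes at a point with $\norm W\le\sqrt d$ and $\norm{\nabla F_\psi(W)}\le2\nu$.
\end{lemma}
\begin{proof}
The cross-entropy gradient in $W$ of one record has norm at most $6$. By Chebyshev's inequality, every batch gradient $g_t$ is within $d^{-4}$ of $\nabla F_{\psi_t}(W_t)$, except with total probability $36d^8T_s/B_s=36/d^2$. Put $F=F_{\psi_0}$. The initial readout $W_1$ satisfies $F(W_1)\le2\sqrt d$. We show by induction that every update lowers $F$ by at least $d^{-9}/4$.

Suppose this holds before round $t$. For $s\le t$ we then have $\norm{W_s}^2\le2F(W_1)/\lambda\le d$, and hence
\[
 \norm{g_s}\le6+\sqrt d,\qquad \norm{g_s-\nabla F(W_s)}\le d^{-4}+(4\sqrt d+2)d^{-8}\le2d^{-4}.
\]
Each update moves $W$ by at most $10d^{-6}\sqrt{|\V|d}\le d^{-5}$. Since $a_s\le0.9^{t-s}$,
\[
 \norm{\widehat m_t-\nabla F(W_t)}\le2d^{-4}+17d^{-5}\sum_{j\ge0}j\,0.9^j\le3d^{-4}.
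\]
If the test fails in round $t$, then $G=\norm{\nabla F(W_t)}\ge\nu-2d^{-4}\ge1/d$. All Adam denominators for $W$ lie in $[d^{-1/2},d]$, so
\[
 \ip{\nabla F(W_t)}{D_t}\ge G^2/d-3Gd^{-7/2}\ge d^{-3}/2 .
\]
By smoothness, the update lowers $F$ by at least $d^{-9}/2-9d^{-10}\ge d^{-9}/4$.

As $F\ge0$, there are at most $8d^{19/2}<T_s-1$ updates, so the test passes. At that round $\norm{\nabla F_{\psi_t}(W_t)}\le\nu+d^{-4}\le2\nu$.
\end{proof}

\subsection{The reward stage}
Let $r_a$ be the expected reward for choosing control $a$ and then following $\pi^\circ$. In terms of the additive noise $\xi_i$, acceptance means three things: every $\xi_i$ has public part zero, $a$ and $\eta$ have the same public part, and the private parts of $a,\eta,\xi_1,\dots,\xi_H$ sum to zero. So $r_a$ does not depend on the prompt. A reset occurs with probability at most $c$ and makes the endpoint uniform. Without a reset, exactly $a=\eta$ succeeds. Therefore
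\begin{equation}\label{eq:rewards}
 r_\eta\ge1-c,\qquad r_a\le c/q\quad(a\ne\eta).
\end{equation}

Let $\mu$ be the mean of $h^\circ(X)$ over training prompts. Define reference rows $\bar\Delta^t_a\in\R^d$ by starting at zero and running the reward-stage Adam, with steps $\gamma_t/\sqrt d$, on the gradients $c_{t,a}\mu$, where
\[
 c_{t,a}=p^{t-1}_a\Big(r_a-\sum_bp^{t-1}_br_b\Big),\qquad p^t=\sm_a\ip{\bar\Delta^t_a}\mu .
\]
These rows depend on the initialization only through $\mu$. Their norms are at most $10\Gamma$.

\begin{lemma}[All prompts look like their mean]\label{lem:rot}
Outside two rare events, $\norm\mu_1\ge\sqrt d/2$ and $|\ip{\bar\Delta^t_a}{h^\circ(X)-\mu}|\le\zeta/2$ for all $t\le2$, all controls $a$, and all training and held-out prompts $X$.
\end{lemma}
\begin{proof}
Any two tokens of a training prompt are independent and uniform. So the mean of $\K(X',X)$ over training prompts $X'$ is one constant, at least $2$, for all $X$. By Lemma~\ref{lem:feat}, $\norm\mu\ge1$, and the component of $h^\circ(X)-\mu$ along $\mu$ has norm at most $\nu/50$.

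Fix the positional biases. For an orthogonal $\Omega$, multiply $E,O,U,b_{\rm out}$ by $\Omega$ on the left, and $V_j,B,C$ by $\Omega^\top$ on the right. This preserves their joint law and replaces $h^\circ$ by $\Omega h^\circ$. Thus, given the Gram matrix of $h^\circ$, the direction of $\mu$ is that of a standard Gaussian vector $G$. Outside a rare event, Chebyshev's inequality gives $\norm G_1\ge0.7d$ and $\norm G\le1.4\sqrt d$. This proves the first claim.

Given also $\mu$, the reference rows are fixed, and the component of $h^\circ(X)$ in $\mu^\perp$ has a uniform direction. Apply (F4) with $t=\nu$ to the at most $2q^{H+1}$ pairs of a row and a prompt. Outside a rare event, every inner product in the statement is at most $10\Gamma(\nu/50+4\nu)\le\zeta/2$ in magnitude.
\end{proof}

\begin{lemma}[The reference selects the binding]\label{lem:bandit}
If $\norm\mu_1\ge\sqrt d/2$, then $p^2_\eta\ge1-1/q$.
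\end{lemma}
\begin{proof}
If $p^{t-1}_\eta\ge1/q$, then \eqref{eq:rewards} gives $c_{t,\eta}\ge0$ and $c_{t,a}\le0$ for $a\ne\eta$. By induction, both updates raise the logit of $\eta$ and raise no other logit.

Let $\bar c=\max_{s\le t}c_{s,\eta}$, so that $\bar c\ge c_{1,\eta}\ge1/(2q)$. For $t\le2$, every weight $a_s$ is at least $9/19$. By Cauchy--Schwarz, the direction of row $\eta$ satisfies
\[
 \ip{D_t}\mu\ge\frac9{19}\sum_i\frac{\bar c\,\mu_i^2}{\bar c|\mu_i|+\epsilon}
 \ge\frac9{19}\cdot\frac{\bar c\norm\mu_1^2}{\bar c\norm\mu_1+d\epsilon}\ge\frac{\sqrt d}5,
\]
because $d\epsilon=\sqrt d/(64q)\le\bar c\norm\mu_1/16$. The logit of $\eta$ thus gains at least $\Gamma/5\ge2\log q$ in total.
\end{proof}

\begin{lemma}[The sampled updates follow the reference]\label{lem:track}
Let $\pi^t$ be the policy that draws $A$ from $p^t$ and then follows $\pi^\circ$. Outside two rare events, on every prompt the output laws of $w_f$ and $\pi^2$ are within $P^{-3}$ in $\ell_1$.
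\end{lemma}
\begin{proof}
Let $\Delta^t_a$ be the actual change in control row $a$ after $t$ reward updates, and put $e_t=\max_{s\le t,\,a}\norm{\Delta^s_a-\bar\Delta^s_a}$. Write $\widehat\pi$ and $h$ for the policy and features at that time.

\emph{Policies.} Up to an error of $d^{-7}$, the logit of control $a$ has changed since $w_s$ by $\ip{\Delta^t_a}{h(x)}$, and the other logits have not changed. This uses Lemma~\ref{lem:feat} and $\norm W\le\sqrt d$ at $w_s$. All changes are at most $40\Gamma$. At a prompt, Lemma~\ref{lem:rot} puts the change for $a$ within $4e_t+\zeta$ of $\ip{\bar\Delta^t_a}\mu$. At longer legal contexts, $\pi^\circ$ gives controls no mass. So, by (F1), applying these logit changes to $\pi^\circ$ gives $\pi^t$ up to $8e_t+2\zeta$. Lemma~\ref{lem:cert} and (F2) yield
\[
 \norm{\widehat\pi(x)-\pi^t(x)}_1\le2e^{80\Gamma}\tau+8e_t+2\zeta\le\varepsilon_t:=8(e_t+\zeta)
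\]
on legal contexts with $|x|\ge H$. The policy $\pi^t$ visits only such contexts, so the two output laws are within $n\varepsilon_t$.

\emph{Gradients.} A rollout with contexts $x^j$ and tokens $y^j$ contributes to row $a$ the vector
\[
 \text{reward}\cdot\sum_{j=1}^n\big(\one\{y^j=a\}-\widehat\pi_a(x^j)\big)h(x^j).
\]
Its norm is at most $4n$, even for malformed rollouts. Sampling from $\pi^t$ instead changes its mean by at most $4n^2\varepsilon_t$. Then replacing $\widehat\pi$ by $\pi^t$ and $h$ by $h^\circ$ costs at most $n(4\varepsilon_t+\nu)$. Only the term $j=1$ survives, and its mean is exactly $c_{t+1,a}\mu$.

The matrix of all rows has norm at most $5n$ per rollout. So each batch is within $\nu$ of its conditional mean, except with probability $25n^2/(\nu^2d)$, which is rare. In total, each row gradient is within $5n^2\varepsilon_t$ of the reference gradient.

\emph{Recursion.} Lemma~\ref{lem:adam}, applied to histories of length at most two, now gives
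\[
 e_{t+1}\le\Gamma\cdot11\cdot64q\cdot2\cdot5n^2\varepsilon_t\le\tfrac12P^3(e_t+\zeta),
\]
where we used $\Gamma\le10^{-4}H\log q$. Since $e_0=0$, we get $e_2+\zeta\le P^6\zeta=P^{-4}$. Hence $n\varepsilon_2\le P^{-3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seq}]
The discarded events have total probability at most $\delta/2+10\nu\delta<\delta$. Lemma~\ref{lem:stop} gives stopping, and the resource counts follow from the algorithm.

Under $\pi^2$, with probability at least $(15/16)(1-c)$, we have $A=\eta$ and no reset. All three success events then occur. A violation requires a reset. By Lemma~\ref{lem:track}, $\mathsf J(w_f,X)>0.92$ and $\mathsf V(w_f,X)\le c+P^{-3}$.

Under $\sm f^*$, symmetry makes all controls equally likely. It also makes each transition between states a nonnegative combination of $\phi_U$ and the uniform law, with total weight at most one. By induction on $i$, any given state appears as $Y_i$ after a grammatical beginning with probability at most $1/q$. So this policy has $\mathsf J\le1/q$. Lemma~\ref{lem:cert} and (F1) give $\mathsf J(w_s,X)\le1/q+n\tau\elog<0.07$. All four inequalities follow.
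\end{proof}

\section{Contextual retrieval and one reward update}\label{app:ctx}
\subsection{Complete statement}
Put $\Lambda=10^6(n+p+Z_{\max})/\delta$, and let $B$ be the least power of two above $\Lambda^{2000}$. Use width $B$, fresh batches of size $B$ and offset $\epsilon=\Lambda^{-12}$. Take two source steps and one reward step, of sizes
\[
 \eta_1=\Lambda^4,\qquad \eta_2=\Lambda,\qquad \eta_3=\Lambda^7.
\]
Inputs may be exact or \emph{encoded}. Encoding keeps the sign of each coordinate, rounds its magnitude up to a multiple of $1/B$, and clips it at $B$. It leaves labels and task inputs unchanged.

\begin{theorem}[Contextual learning]\label{thm:ctx}
Fix a world, a normalizer, $\delta\in(0,1)$, and $\beta_1\ge0$ with $\beta_1^2<\beta_2<1$. With probability at least $1-\delta$, all of the following hold.
\begin{enumerate}
\item Source matching is at most $0.51$ initially and at least $0.9$ after source training, uniformly over contexts, frames and queries. Greedy source accuracy then exceeds $0.9$.
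\item Final success is at least $19/20$ on every test input, and exceeds that of the source checkpoint by more than $2/5$.
\item The frozen run ends with success at most $1/2+1/64$ on every test input, so the gap exceeds $2/5$.
\end{enumerate}
\end{theorem}

The budgets do not depend on the mixture or on $\beta_1,\beta_2$. Below, $\xi=\Lambda^{-3}$, and we use $\psi(u)\ge1/(1+u+Z_{\max})$. All core gradients are signed as ascent directions.

\subsection{The population run}
Given core gradients $g=(g_1,g_2,g_3)$, let $\omega_t(g)$ be a Gaussian initial row after $t$ updates. The \emph{population run} has cores $\Psi_t=(M_t,C_t)=\E\varphi(\omega_t(g))$, where $g_{t+1}$ is the expected core gradient at $\Psi_t$ on exact inputs. It starts at $\Psi_0=0$.

\begin{lemma}[One large sign step]\label{lem:sign}
Let $v,w$ be nonzero vectors with entries in $\{0,\pm1\}$ and disjoint supports. Suppose the coordinates of $a,b$ on these supports are independent standard Gaussians, and $\Pr(|o|\le\xi)\le\kappa\xi$ with $\kappa\le40$. Let $D$ be the first Adam direction of $(a,b,o)$ for the core gradient $\theta(vw^\top+wv^\top)$, where $\theta\ge\xi$. Let $(a^+,b^+,o^+)=\eta D+e$, where each coordinate of $e$ has $L^3$ norm at most $11\xi\eta$. Then every entry of
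\[
 \eta^{-3}\,\E[o^+a^+(b^+)^\top]-\tfrac12(vw^\top+wv^\top)
\]
is at most $180\xi$ in magnitude, and $\Pr(|o^+|\le\eta/2)\le2(\kappa+16)\xi$.
\end{lemma}
\begin{proof}
Put $P_1=(v\cdot a)(w\cdot b)$ and $P_2=(w\cdot a)(v\cdot b)$. The row gradient is $\theta\nabla[o(P_1+P_2)]$. Its signs are
\begin{gather*}
 S_o=\sgn(P_1+P_2),\qquad S_a=\sgn(o)\big[v\sgn(w\cdot b)+w\sgn(v\cdot b)\big],\\
 S_b=\sgn(o)\big[v\sgn(w\cdot a)+w\sgn(v\cdot a)\big].
\end{gather*}
The variables $P_1,P_2$ are independent, symmetric and identically distributed, so $\E[S_o\sgn P_i]=1/2$. Negating $v\cdot a$ and $w\cdot b$ together shows that the $vv^\top$ and $ww^\top$ terms have mean zero. Hence
\[
 \E[S_oS_aS_b^\top]=\tfrac12(vw^\top+wv^\top).
\]
Given $b$, the sum $P_1+P_2$ is Gaussian with standard deviation at least $|w\cdot b|$. So, except with probability $(\kappa+4)\xi$, the factor $o$ and the four inner products exceed $\xi$ in magnitude, and $|P_1+P_2|>\xi^2$. Every nonzero gradient coordinate then exceeds $\xi^3$ in magnitude, while $\epsilon=\xi^4$. Thus $\E|D_j-S_j|\le(\kappa+5)\xi$ for each coordinate $j$.

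Since $|D_j|\le1$, H\"older's inequality bounds the error in each entry by $3(\kappa+5)\xi+(1+11\xi)^3-1\le180\xi$. The last claim is Markov's inequality for $|o^+/\eta-S_o|$.
\end{proof}

Call the two coordinates that determine the source label \emph{active}, and write $h_1,h_2$ for their pooled values. Both vanish on task inputs.

\begin{lemma}[Three population updates]\label{lem:pop}
In the population run, $M_2=M_3=\beta U$ with $\Lambda/2\le\beta\le20\Lambda$, and $C_2$ is supported on the active $2\times2$ block. With $v=(s,0,0,0)$ and $w=(0,0,0,\tau)$, every $h$ with $\norm h_1\le\Lambda$ satisfies
\begin{equation}\label{eq:forms}
 |\eta_1^{-3}h^\top C_2h-h_1h_2|\le180/\Lambda,\qquad
 |\eta_3^{-3}h^\top C_3h-(v\cdot h)(w\cdot h)|\le180/\Lambda .
\end{equation}
The frozen population run ends at $(0,C_2)$.
\end{lemma}
\begin{proof}
Suppose a source record has matching $\pi$. Its pooled content is $N(0,SI_p)$, where $S=\pi^2+(1-\pi)^2$. With $r=\pi/(1-\pi)$, Gaussian conditioning gives
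\[
 \E[y\mid h]=\erf(rh_1/\sqrt{2S})\,\erf(rh_2/\sqrt{2S}).
\]
At $\pi=1/2$ we have $2S=r=1$, $S'=0$ and $r'=4$. There, with probability at least $1/400$, we have $h_1,h_2\in[1,2]$ and $\norm h^2\le p+8$. On this event $\psi\ge1/\Lambda$.

\emph{First update.} At $\Psi_0=0$, the gradient in $M$ vanishes and the gradient in $C$ is $\frac12\E[y\psi hh^\top]$. By sign symmetry, only its two off-diagonal active entries are nonzero. They equal
\[
 \theta=\tfrac12\E[\psi\,h_1\erf(h_1)\,h_2\erf(h_2)]\ge\xi,
\]
because the integrand is nonnegative and the event above contributes enough. Inactive coordinates of $a,b$ do not move, so they remain independent and centered. Negating the first active coordinate of $a$ and the second of $b$ commutes with the update, and shows that $C_1$ has zero diagonal. Thus $M_1=0$ and the logit is $f=t\psi h_1h_2$. Lemma~\ref{lem:sign} gives $t\ge\eta_1^3/2$.

\emph{Second update.} Negating any one content coordinate of both values preserves $yf$, and reverses $y$ exactly when that coordinate is active. So the gradient in $C$ is again supported on the active block. Inactive coordinates still do not move, and $C_2$ is supported on that block. Each coordinate moves by at most $10\eta_2=10\xi\eta_1$, which we absorb into $e$ in Lemma~\ref{lem:sign}, with $\kappa=1$. This proves the first half of \eqref{eq:forms}. It also shows that now $\Pr(|o|\le\xi)\le34\xi$.

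For attention, write the loss at matching $\pi$ as $L(\pi)=\E\log(2\cosh(f/2))-\frac12\E[yf]$. This is a smooth function of $(S,r)$, and only its second term involves $r$. Since $S'=0$,
\[
 -L'(1/2)=4t\,\E[\psi\,h_1^2\erf'(h_1)\,h_2\erf(h_2)].
\]
At $M=0$, we have $\nabla_M\pi_J=\frac14x(\kappa_J-\kappa_{3-J})^\top$. This matrix is independent of $(G_J,G_{3-J})$ and has mean $U/(8n)$. So the ascent gradient in $M$ is $\chi U$, where $\chi=-L'(1/2)/(8n)\ge1$ by the same event.

Put $k'=Uk$. The first gradients of $q$ and $k'$ were zero, so coordinatewise
\[
 q^+=q+\eta_2T(\chi k'),\qquad k'^+=k'+\eta_2T(\chi q),\qquad T(x)=\frac{x/(1+\beta_1)}{|x|/\sqrt{1+\beta_2}+\epsilon}.
\]
Hence $M_2=\beta U$ with $\beta=2\eta_2\E[G\,T(\chi G)]$, where $G$ is standard Gaussian. The bounds $\frac12(|G|-\epsilon)\le G\,T(\chi G)\le10|G|$ give the stated range of $\beta$.

\emph{Third update.} On task inputs, $C_2$ gives $f=0$ for every $M$. So the gradient in $M$ vanishes, and the gradient in $C$ is $\frac14\E[y\psi hh^\top]$. Put $c=\tanh(\beta/2)\ge1/2$ and $z'=u_Jz$. In training, $h=(e_\ell,0,0,cz')$ and $y=s_\ell\sgn(\tau\cdot z')$, with $z'$ uniform. The gradient is therefore $\theta'(vw^\top+wv^\top)$, where
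\[
 \theta'=\frac{c\,\psi(1+(p-2)c^2)\,\E|\tau\cdot z'|}{4n(p-2)}\ge\xi .
\]
Here $|\tau\cdot z'|\ge1$ because $p$ is odd. The coordinates of $a,b$ on the supports of $v,w$ still have their initial values. Every head coordinate has $L^3$ norm at most $11\eta_1=11\xi\eta_3$. The moments were reset, so Lemma~\ref{lem:sign} applies with $\kappa=34$ and gives the second half of \eqref{eq:forms}.

\emph{Frozen run.} Both source gradients were taken at $M=0$, so freezing leaves $C_2$ unchanged. In the third update, $c=0$ and the gradient vanishes.
\end{proof}

\subsection{Finite width, batches and precision}
\begin{lemma}[The sampled cores follow the population cores]\label{lem:finite}
With probability at least $1-\delta$, in both runs the actual cores satisfy $\norm{\widehat\Psi_t-\Psi_t}\le\xi$ for $0\le t\le3$.
\end{lemma}
\begin{proof}
Let $\widehat g_t$ be the actual batch gradients in the core. Put $\mathcal E_t=\norm{\widehat\Psi_t-\Psi_t}$ and $\mathcal G_t=\max_{s\le t}\norm{\widehat g_s-g_s}$, with $\mathcal G_0=0$. We show that, as long as the errors on the right are at most one,
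\begin{equation}\label{eq:rounds}
 \mathcal G_{t+1}\le\mathcal G_t+\Lambda^{50}(\mathcal E_t+B^{-1/2}),\qquad
 \mathcal E_t\le\Lambda^{200}(\mathcal G_t+B^{-1/2}).
\end{equation}
Three rounds then keep every error below $\Lambda^{960}B^{-1/2}\le\xi$. We apply Markov's or Chebyshev's inequality at most twenty times, each with failure probability at most $1/\Lambda$.

\emph{Gradients.} For a source record, let $\mathbf G=[G_1,G_2]$ and $\varrho=\norm{\mathbf G}+1/\sigma_{\min}(\mathbf G)$. The quantity $\sigma_{\min}^{-2}$ is at most the trace of $(\mathbf G^\top\mathbf G)^{-1}$, a sum of two inverse $\chi^2_{p-1}$ variables. So $\E\varrho^4\le\Lambda^2$, and we may assume that $\varrho^4$ averages at most $\Lambda^3$ in each source batch. Every record then has $\varrho\le\Lambda B^{1/4}$. Nothing is clipped, and encoding moves the input by at most $\Lambda/B$. Along the segment from the exact to the encoded input, every pool satisfies $1/(2\varrho)\le\norm h\le2\varrho$.

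For $i\le2$, the $i$th derivative of $\psi(\norm h^2)hh^\top$ is $O(\norm h^{2-i}+\norm h^{-i})$, with an absolute constant. Within distance one of $\Psi_0,\Psi_1,\Psi_2$, we have $\norm M\le\Lambda^2$ and $\norm C\le\Lambda^{13}$. The first two derivatives of $h$ in the core and input are therefore $O(\Lambda^2\varrho)$ and $O(\Lambda^4\varrho)$. Those of $f$ are $O(\Lambda^{15}\varrho^2)$ and $O(\Lambda^{17}\varrho^4)$. So a sample gradient has squared norm and Lipschitz constant at most $\Lambda^{40}\varrho^4$.

Replace $\widehat\Psi_t$ by $\Psi_t$ and encoded inputs by exact ones. The batch gradient becomes an average of independent vectors with mean $g_{t+1}$, and Chebyshev's inequality gives the first bound in \eqref{eq:rounds}.

On task inputs, $1\le\norm h\le\sqrt p$, so the same derivative bounds hold with $\varrho=\sqrt{2p}$. Given the past, the reward batch is an average of independent vectors of norm at most $\norm{\nabla f}$. Their mean is the gradient of $\E[1/(1+e^{-yf})]$ at $\widehat\Psi_2$. Chebyshev's inequality and the Lipschitz bound for this mean give the same estimate.

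\emph{Cores.} By Lemma~\ref{lem:adam}, a row has norm at most $m=\norm{\omega_0}+\Lambda^8$ under any gradients. On that ball, $\norm{D\varphi}\le3m^2$ and $\norm{D^2\varphi}\le6m$. The core gradients have norm at most $\Lambda^{22}\le m^3$. Put $e_t=\max_{s\le t}\norm{\omega_s(\widehat g)-\omega_s(g)}$. Lemma~\ref{lem:adam} gives
\[
 e_t\le e_{t-1}+22\Lambda^{19}(6m^4e_{t-1}+3m^2\mathcal G_t)\le m^7(e_{t-1}+\mathcal G_t).
\]
Hence $\norm{\varphi(\omega_t(\widehat g))-\varphi(\omega_t(g))}\le m^{24}\mathcal G_t$ for $t\le3$. By Markov's inequality, $m^{24}$ averages at most $\Lambda^{200}$ over the rows. The vectors $\varphi(\omega_t(g))$ are independent across rows, with mean $\Psi_t$ and norm at most $m^3$. Chebyshev's inequality gives the second bound in \eqref{eq:rounds}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ctx}]
Work on the event of Lemma~\ref{lem:finite}. Then \eqref{eq:forms} holds for the actual cores with error $200/\Lambda<10^{-4}$.

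\emph{Acquisition.} Initially $\norm{\widehat M_0}\le\xi$, so matching is at most $0.51$. After the second and third updates, each score is within one of $\beta\one\{j=J\}$, with or without encoding. Thus $\pi_J\ge1-e^{-\Lambda/4}>0.9$ on every input. A fresh source record satisfies $|G_{J,1}|,|G_{J,2}|\ge1/50$ and $\norm{G_1}_1+\norm{G_2}_1\le40p$ with probability at least $1-0.032-0.04>0.9$. Its pooled content is then within $1/100$ of $G_J$ in each coordinate. So $yh_1h_2\ge10^{-4}$, and $f$ has the sign of $y$.

\emph{Transfer.} On a test input,
\[
 y(v\cdot h)(w\cdot h)=\sgn(u_J)(\pi_1u_1+\pi_2u_2)\,|\tau\cdot z|\ge\tfrac78\pi_J-(1-\pi_J)\ge\tfrac12,
\]
and $1/\Lambda\le\psi\le1$. The final logit therefore satisfies $yf\ge\eta_3^3/(3\Lambda)>\log19$, which gives success above $19/20$.

\emph{Comparisons.} At the source checkpoint and at the end of the frozen run, the head core is within $\xi$ of $C_2$. Since $C_2$ vanishes on task inputs, $|f|\le p\xi$ there. Success is then at most $1/2+1/64$, so both differences exceed $2/5$.
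\end{proof}

\end{document}
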